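# Showing an Advert Twice: Sharp Limits on Learning Multiple Adverts under State Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many users are needed to learn the best $m$ of $k$ adverts when each user has one of $n$ hidden states, all users share one state distribution, and clicks are independent given the state. The answer depends on the number $r$ of adverts that may appear more than once in a list, each appearance being a fresh trial. Let $\kappa=\min\{k,n^{1/r}\}$, with $\kappa=k$ if repeats are forbidden. Suppose that $\kappa\ge10m$, $n\ge2^m$ and $\varepsilon\le c_m/n$. Then finding an $\varepsilon$-optimal set takes $\kappa^m/\varepsilon^2$ users in the worst case. This holds up to a constant depending on $m$, a logarithm, and a polynomial in $k$ and $n$ whose degree is an absolute constant. The matching policy is not computationally efficient. For arbitrary contexts its regret is at most $\kappa^{m/3}T^{2/3}$, up to factors of the same kind. Sublinear regret with a fixed polynomial degree in $k$ and $n$, for all $m$, requires $r$ proportional to $m$. The best possible exponent of $T$ is then $2/3$.

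**Keywords:** multi-armed bandits, contextual bandits, lower bounds, mixture models, diverse recommendation

## 1 Introduction

We give lower bounds for the multiple adverts problem of Edwards & Leslie (2020), together with a policy which shows that their exponents are sharp. In this problem a publisher shows $m$ of $k$ adverts to each user. The user has one of $n$ states, and the publisher sees only a probability distribution over them. The probability of a click on each advert in each state has to be learnt.

Edwards & Leslie prove, under a condition on the contexts, that their policy tries every advert infinitely often. They leave finite time regret open, and attribute slow learning mainly to the $kn$ unknown weights. They also observe, with a single slot, that the weights cannot be identified if the context never changes. This raises the question of what can be guaranteed without assuming that contexts vary.

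We show that identifying the weights is unnecessary, but that the number of weights can be a very poor guide to the learning time. Under their probabilistic click model a policy may have to try essentially every set of adverts. The obstacle is the rule that the adverts in a list must be distinct.

Consider an advert which is clicked half of the time. It might have weight $1/2$ for everybody, or weight $1/4$ for half of the users and $3/4$ for the rest. One appearance cannot separate these cases. If it appears twice in a list, the probability that both appearances are ignored is $4/16$ in the first case and $5/16$ in the second. A repeat therefore measures variation between hidden states, which is the variation that makes diverse sets valuable.

Suppose that at most $r$ adverts in a list may be repeated, and put $\kappa=\min\{k,n^{1/r}\}$. The original problem has $r=0$ and $\kappa=k$. Our contributions, all for the probabilistic click model, are the following.

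- For $\kappa\ge10m$ and $n\ge2^m$ we construct instances with a constant context in which finding an $\varepsilon$-optimal set takes order $\kappa^m/\varepsilon^2$ users, for $\varepsilon$ up to order $\kappa^{-r}$ (Theorem 4.2).
- We give a policy which matches this up to a logarithm and a polynomial in $k$ and $n$ of fixed degree (Theorem 5.2). Apart from that polynomial, one repeat reduces $k^m$ to at most $n^m$, and $r$ repeats reduce it to at most $n^{m/r}$.
- We show that a sublinear regret bound whose degree in $k$ and $n$ does not grow with $m$ needs $r$ proportional to $m$. It also needs an exponent of $T$ of at least $2/3$. Up to a logarithm, these conditions are sufficient (Corollary 5.3).

Constants in these statements may depend on $m$. Section 2 reviews earlier work and Section 3 states the problem. The lower bounds are in Section 4 and the policy is in Section 5. Section 6 discusses limitations, and the longer proofs are in the appendices.

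## 2 Related Work

With one state our problem is the *cascading bandit* of Kveton et al. (2015), whose minimax regret is of order $\sqrt{kT}$ up to logarithms (Vial et al. 2022). For general populations, Radlinski et al. (2008) obtain polynomial regret against a fraction $1-1/e$ of the optimal click rate. We compare with the optimum itself.

The closest lower bounds are for *combinatorial bandits* with nonlinear rewards. Han et al. (2021) show that general rewards can force regret of order $\sqrt{k^mT}$. For monotone submodular rewards, Tajdini et al. (2024) give a bound which passes from order $T^{2/3}$ to order $\sqrt{k^mT}$ as $T$ grows. Only the total reward is observed in that work. Their planted set also raises the values of some of its subsets, and cascade feedback would reveal these at no cost. Our Theorem 4.3 uses their mechanism of informative but costly actions, in a construction which conceals every prefix.

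The closest construction comes from *mixtures of product distributions*. Chen & Moitra (2019) emphasise that moments involving overlapping sets of coordinates cannot be observed. They hide an interaction among $m$ coordinates using $O(m^2)$ components, where the classical hidden parity uses $2^{m-1}$. Our construction for $r=0$ is that classical parity. In both earlier examples only the hidden coordinates vary between components, so a single repeat exposes them. Our contribution is to treat $r\ge1$ and to show that the resulting exponent $m/r$ is correct.

Repeated observations of one individual are known to identify mixtures, with $2n-1$ observations needed in general (Rabani et al. 2014, Vandermeulen & Scott 2019). Our lists may be far shorter than this, and we do not identify the mixture. Chakrabarty & Huang (2012) reconstruct coverage functions with a small universe, using exact values on sets of unrestricted size.

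Our policy draws on several existing ideas. Relations in a low rank moment matrix propagate to higher moments, as in Curto & Fialkow (1996). We make this quantitative using barycentric spanners (Awerbuch & Kleinberg 2008), built one degree at a time in the spirit of Liu & Moitra (2025), and volumetric spanners (Hazan & Karnin 2016, Bhaskara et al. 2023). Approximation error is handled as in Lattimore et al. (2020). Exploring around an online estimate follows Foster et al. (2021).

## 3 Problem Formulation

### 3.1 Users and Lists

Let $2\le m\le k$. Advert $a$ has an unknown weight $w_{a,x}\in[0,1]$ in state $x$. At time $t$ the policy sees a context $\mathbf q_t$, which is a distribution on the $n$ states, and displays a list of length $m$. Contexts may depend arbitrarily on the past.

The user's state $x_t$ is drawn from $\mathbf q_t$ and is not revealed. Under the *probabilistic click model* (PCM) the user examines the slots in order. A slot holding advert $a$ is clicked with probability $w_{a,x_t}$, independently of the other slots, and the user stops at the first click. The policy observes which slot, if any, was clicked.

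**Definition 3.1** ($r$-list). *For an integer $0\le r\le m/2$, an $r$-list is a sequence of at most $m$ adverts in which at most $r$ adverts occur more than once.*

The policy must display $r$-lists. An *$m$-set* is a set of $m$ distinct adverts. We write $B=S$ when the list $B$ is an ordering of the $m$-set $S$.

### 3.2 Populations

It is convenient to describe a user by the probabilities of ignoring each advert.

**Definition 3.2** (Population). *A population is a finitely supported probability measure $\mu$ on vectors $z\in[0,1]^k$. For a list $B$ let $z^B=\prod_{a\in B}z_a$, with multiplicity, and let $G_\mu(B)=\mu(z^B)$, where $\mu(f)$ denotes the integral of $f$.*

Weights $w$ and a context $\mathbf q$ give the population $\mu_{w,\mathbf q}$ with mass $q_x$ at $(1-w_{a,x})_{a\le k}$. Every population with at most $n$ atoms arises in this way. If the displayed list starts with $B$, then $G_\mu(B)$ is the probability of no click in those slots.

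### 3.3 Performance Measures

Write $G_t$ for $G_{\mu_{w,\mathbf q_t}}$. The *regret* of a policy which displays $A_1,\dots,A_T$ is

$$\mathbb E\sum_{t=1}^T\Big[G_t(A_t)-\min_AG_t(A)\Big],$$

where the minimum is over $m$-sets. Let $\mathrm{Reg}_r(T)$ be its infimum over policies of the supremum over weights and contexts.

When the context is constant we may instead ask the policy to recommend an $m$-set $\hat A$ after $T$ users. Its *simple regret* is $\mathbb E[G(\hat A)-\min_AG(A)]$, with minimax value $\mathrm{Sim}_r(T)$.

Throughout, $\kappa=\min\{k,n^{1/r}\}$ for $r\ge1$ and $\kappa=k$ for $r=0$. The constant $C$ is absolute, while $c_m$ and $C_m$ are positive and depend only on $m$.

## 4 Limits on Inference

### 4.1 Hiding a Set from $r$ Repeats

We plant a set $S$ whose adverts complement each other only when all $m$ are shown. Its members must vary between states, and a list with $r$ repeats can measure the joint variation of $r$ of them. We disguise this with decoy states in which every group of at most $r$ candidate adverts varies together. There is room for these decoys when the number of candidates is about $n^{1/r}$.

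Assume $\kappa\ge10m$ and $n\ge2^m$, and call the first $K=\lfloor\kappa/5\rfloor$ adverts *candidates*. Write $z_a=\frac12+\frac14u_a$ with $u_a\in\{-1,0,1\}$. For a set $J$ of candidates and an $m$-set $S$ of candidates, define two populations.

- Under $U_J$ the $u_a$ with $a\in J$ are independent uniform signs, and all other $u_a$ are zero.
- Under $V_S$ the $u_a$ with $a\in S$ are uniform signs conditioned to have product $-1$, and all other $u_a$ are zero.

Let $\mu_0$ be the average of $U_J$ over all $J$ with $|J|\le r$. Define

$$\mu_S=\mu_0+\theta\Big(V_S-\sum_{J\subseteq S,\,|J|\le r}\lambda_JU_J\Big),\qquad \lambda_J=\sum_{J\subseteq I\subseteq S,\,|I|\le r}(-1)^{|I|-|J|}.\tag{1}$$

The coefficients $\lambda_J$ adjust the decoys so as to cancel the variation added by $V_S$.

**Lemma 4.1.** *If $0\le\theta\le2^{-m}\kappa^{-r}$, then $\mu_S$ is a population with at most $n$ atoms. For every $r$-list $B$,*

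$$G_{\mu_S}(B)=G_{\mu_0}(B)-4^{-m}\theta\,\mathbb 1\{B=S\}.$$

*Also $G_{\mu_0}(B)\ge2^{-|B|}$, with equality if $B$ has no repeats.*

*Proof.* See Appendix A.1. □

Thus no permitted list, other than $S$ itself, distinguishes $\mu_S$ from $\mu_0$.

**Theorem 4.2.** *Under PCM, if $\kappa\ge10m$ and $n\ge2^m$, then for all $T\ge1$*

$$\min\Big\{\mathrm{Sim}_r(T),\ \frac{\mathrm{Reg}_r(T)}T\Big\}\ \ge\ c_m\min\Big\{\kappa^{-r},\ \sqrt{\frac{\kappa^m}T}\Big\}.$$

*The instances have a constant context and weights in $\{\frac14,\frac12,\frac34\}$.*

*Proof.* See Appendix A.3. □

For the original problem, with $r=0$ and $n=2^m$, regret is therefore linear until $T$ is of order $k^m$, although there are only $2^mk$ weights.

### 4.2 Paying for Information

A second obstacle remains however many repeats are allowed. Informative lists may contain similar adverts, and such lists lose clicks through lack of diversity.

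**Theorem 4.3.** *Under PCM, if $k\ge2m$ and $n\ge4^m$, then for every $r$ and all $T\ge1$*

$$\mathrm{Reg}_r(T)\ge c_m\min\big\{T^{2/3},\ \sqrt{k^mT}\big\}.$$

*The instances have a constant context and weights in $\{\frac14,\frac34\}$.*

*Proof.* See Appendix A.4. □

Edwards & Leslie measure regret against SORACLE, the sequential greedy algorithm run on the true weights. After an arbitrarily small change in the weights, both regret lower bounds hold against that benchmark too (Appendix A.5).

## 5 Exploring with Repeats

We now show that no construction can improve the exponent in Theorem 4.2 by more than an additive constant. The main step is a way of checking an estimated population $\bar\mu$.

**Proposition 5.1.** *Let $1\le r\le m/2$ and $N\ge1$. For every population $\bar\mu$ there is a distribution $\nu$ on $r$-lists, in which no advert occurs more than twice, with the following property. For every population $\mu$ with at most $N$ atoms and every $m$-set $A$,*

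$$\big(G_\mu(A)-G_{\bar\mu}(A)\big)^2\le\Gamma\ \mathbb E_{B\sim\nu}\big(G_\mu(B)-G_{\bar\mu}(B)\big)^2,\tag{2}$$

*where $\Gamma=Cm^8k^5(N+1)^{\lceil m/r\rceil+9}$.*

*Proof.* See Appendix B. □

The estimate $\bar\mu$ may have any number of atoms. This matters because ours will be an average of many models.

The idea is as follows. With $r$ repeats we can observe the inner product in $L^2(\mu)$ of any two blocks of $r$ adverts. This lets us check that all such blocks lie near a space of dimension $N+1$. An $m$-set is a product of $\lceil m/r\rceil$ blocks, which gives the power of $N+1$.

For every $r\ge0$ the uniform distribution on $m$-sets also satisfies (2), with $\Gamma=k^m$. Algorithm 1 takes $N=n$ and uses whichever available distribution has the smaller $\Gamma$.

**Algorithm 1** Estimate and Check

> **Input:** A horizon $T$ and a testing probability $\gamma$.
>
> Let $\mathcal V$ be the set of weight matrices whose entries are multiples of $1/(mT)$. Let $\pi$ be uniform on $\mathcal V$.
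>
> **For** $t=1,\dots,T$:
>
> 1. Observe $\mathbf q_t$ and set $\bar\mu_t=\sum_{v\in\mathcal V}\pi(v)\mu_{v,\mathbf q_t}$. Let $\hat A_t$ be an $m$-set minimising $G_{\bar\mu_t}$.
> 2. With probability $1-\gamma$, display $\hat A_t$.
> 3. Otherwise draw $B_t$ from the distribution $\nu_t$ for $\bar\mu_t$. Display $B_t$, followed by distinct unused adverts in any remaining slots. Set $Y_t=1$ if the slots of $B_t$ receive no click and $Y_t=0$ otherwise. Multiply each $\pi(v)$ by $\exp\{-\frac12(G_{\mu_{v,\mathbf q_t}}(B_t)-Y_t)^2\}$ and renormalise.
>
> **Output:** $\hat A_t$ for a uniformly random $t$.

**Theorem 5.2.** *Under PCM, Algorithm 1 with a suitable $\gamma$ in each case gives*

$$\mathrm{Sim}_r(T)\le C_mk^3n^6\sqrt{\frac{\kappa^m\log(2T)}T},\qquad \mathrm{Reg}_r(T)\le C_mk^2n^4\big(\kappa^mT^2\log(2T)\big)^{1/3}.$$

*For $r\ge1$ it also gives*

$$\mathrm{Reg}_r(T)\le Cm^3k^2(n+1)^{m/(3r)+4}\big(T^2\log(mT)\big)^{1/3}.\tag{3}$$

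*Proof.* See Appendix C. □

Under the conditions of Theorem 4.2, the bounds on simple regret agree for all $T\ge\kappa^{m+2r}$, up to a factor $C_mk^3n^6\sqrt{\log(2T)}$. At $T=\lceil\kappa^{m+2r}\rceil$ the lower bound also gives $\mathrm{Reg}_r(T)\ge c_mn^{-1/3}\kappa^{m/3}T^{2/3}$. The coefficient $\kappa^{m/3}$ is therefore sharp in the same sense. Note that the lower bound allows any multiplicities, while the policy never shows an advert more than twice.

**Corollary 5.3.** *Fix $m$ and $r$. Suppose that under PCM we have $\mathrm{Reg}_r(T)\le C_m(kn)^\beta T^\alpha$ for all $k,n,T$, where $\beta\ge0$ and $0<\alpha<1$. Then*

$$r+1\ge\frac{(1-\alpha)m}{\beta+1}\qquad\text{and}\qquad\alpha\ge\frac23-\frac{\beta}{3m}.$$

*Conversely, if $r/m$ is bounded below, then regret is at most $(T^2\log(mT))^{1/3}$ times a fixed polynomial in $m$, $k$ and $n$.*

*Proof.* In Theorem 4.2 take $n=2^mk^r$ and $T=k^{m+2r}$, and let $k\to\infty$. This gives $m+r\le\beta(r+1)+\alpha(m+2r)$, which implies the first inequality. In Theorem 4.3 take $n=4^m$ and $T=k^{3m}$. This gives $2m\le\beta+3\alpha m$. The converse is (3). □

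This also explains a difference between PCM and the *threshold click model* (TCM) of Edwards & Leslie. Under TCM, $z_a=\mathbb 1\{w_{a,x}\le u\}$ for a single uniform threshold $u$. The population has at most $n(k+1)$ atoms. Since $z_a^2=z_a$, any list with repeats can be replaced by its distinct adverts, so repeats are simulated at no cost. Take $N=n(k+1)$ and $r=\lfloor m/2\rfloor$ in Proposition 5.1, so that $\lceil m/r\rceil\le3$. The argument of Appendix C then gives regret at most $Cm^3k^6n^5(T^2\log(mT))^{1/3}$ under TCM, using distinct adverts only.

## 6 Discussion

When contexts need not vary, the worst case learning time under PCM is governed by $\min\{k,n^{1/r}\}^m$. With distinct adverts, no change of prior, updating scheme or index policy can give a sublinear regret bound of fixed polynomial degree in the number of weights. Such a bound needs an assumption on the instances, a weaker benchmark or a richer family of lists.

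The results have several limitations. The lower bounds use a constant context, so they do not cover the Dirichlet contexts simulated by Edwards & Leslie. For $r\ge1$ the hidden set has an advantage of order at most $\kappa^{-r}$, and we have not determined the learning time for coarser accuracy. Nor do the bounds determine cumulative regret at every horizon. The polynomial factors have not been optimised, so the comparison of bounds is informative when $m/(r+1)$ is large.

Algorithm 1 takes exponential time and serves only to establish the statistical limit. Finally, treating a second appearance as a fresh trial is a modelling assumption inherited from PCM. It may be more plausible for two versions of an advert which are known to have the same weights.

## A Proofs for Section 4

### A.1 Proof of Lemma 4.1

Each $U_J$ has mass at least $(K+1)^{-r}\ge\kappa^{-r}$ in $\mu_0$, and $|\lambda_J|\le2^m$. Hence $\mu_S$ is nonnegative. It has at most $(2K+1)^r+2^{m-1}$ atoms. Since $2K+1\le\kappa/2$ and $n\ge2^m$, each of these two terms is at most $n/2$.

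For $I_0\subseteq S$ with $|I_0|\le r$, exchanging sums gives

$$\sum_{I_0\subseteq J\subseteq S,\,|J|\le r}\lambda_J=\sum_{I_0\subseteq I\subseteq S,\,|I|\le r}\ \sum_{I_0\subseteq J\subseteq I}(-1)^{|I|-|J|}=1,\tag{4}$$

because the inner sum vanishes unless $I=I_0$. Taking $I_0=\emptyset$ shows that $\mu_S$ has total mass one.

Expand $z^B$ as a polynomial in $u$. Its coefficients are nonnegative and its constant term is $2^{-|B|}$. Each monomial has degree at most $m$, and at most $r$ of its exponents exceed one. There are two cases.

*All exponents are even.* The support $I_0$ of the monomial then has size at most $r$. Its mean is $\mathbb 1\{I_0\subseteq S\}$ under $V_S$ and $\mathbb 1\{I_0\subseteq J\}$ under $U_J$. By (4), the bracket in (1) contributes zero.

*Some exponent is odd.* The mean is zero under every $U_J$. Under $V_S$ it is zero unless every member of $S$ has an odd exponent. By the degree bound this forces the monomial to be $\prod_{a\in S}u_a$, and $B=S$. That monomial has coefficient $4^{-m}$ and mean $-1$.

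This proves the identity. Under $\mu_0$ every monomial has nonnegative mean, and those with an odd exponent have mean zero. The remaining claims follow. □

### A.2 A Testing Lemma

Let $\mathcal S$ be a family of at least four $m$-sets. Let $\mu_0$ and $\mu_S$, for $S\in\mathcal S$, be populations supported on $[\frac14,\frac34]^k$. Fix a policy and a constant context shown to it. Write $\Pr_0$ and $\Pr_S$ for the laws of the history when clicks are generated by these populations.

For a list $A$, let $\Delta_S(A)$ be the maximum of $|G_{\mu_S}(B)-G_{\mu_0}(B)|$ over prefixes $B$ of $A$. Put $b_m=4^{-m}/(32(m+1))$.

**Lemma A.1.** *Suppose that*

$$\frac1{|\mathcal S|}\sum_S\mathbb E_0\sum_{t=1}^T\Delta_S(A_t)^2\le b_m.$$

*Then any list $\hat A$ computed from the history and the policy's randomness satisfies $|\mathcal S|^{-1}\sum_S\Pr_S(\hat A=S)\le\frac12$.*

*Proof.* A displayed list $A$ has $m+1$ outcomes, each with probability at least $4^{-m}$. Their probabilities under $\mu_0$ and $\mu_S$ differ by at most $2\Delta_S(A)$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, one user contributes at most $4(m+1)4^m\Delta_S(A)^2$.

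By the chain rule, the average of $\mathrm{KL}(\Pr_0\|\Pr_S)$ is at most $1/8$. Pinsker's and Jensen's inequalities then bound the average total variation distance by $1/4$. Finally, the average of $\Pr_0(\hat A=S)$ is at most $1/|\mathcal S|\le1/4$. □

### A.3 Proof of Theorem 4.2

Let $\mathcal S$ contain all $m$-sets of candidates. Since $K\ge2m$ and $K\ge\kappa/10$, we have $|\mathcal S|\ge\max\{4,(\kappa/(10m))^m\}$. Set

$$\theta=\min\big\{2^{-m}\kappa^{-r},\ \sqrt{b_m|\mathcal S|/T}\big\},\qquad\varepsilon=4^{-m}\theta.$$

The populations $\mu_S$ are images of one another under permutations of the adverts, so they have the same atom masses. They can therefore all be realised with one context $\mathbf q$, which reveals nothing about $S$. The reference $\mu_0$ need not be realisable with this context.

By Lemma 4.1, $\Delta_S(A)=\varepsilon\mathbb 1\{A=S\}$. The sum in Lemma A.1 is thus at most $\varepsilon^2T/|\mathcal S|\le b_m$. Under $\mu_S$ the set $S$ has no-click probability $2^{-m}-\varepsilon$, while every other permitted list has no-click probability at least $2^{-m}$.

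Applying Lemma A.1 to the recommendation gives simple regret at least $\varepsilon/2$, on average over $S$. Applying it to each $A_t$ gives average regret at least $\varepsilon T/2$. □

### A.4 Proof of Theorem 4.3

Divide the adverts into $m$ groups, each of size at least $\lfloor k/m\rfloor$. A *transversal* is a list with one advert from each group. Let $\mathcal S$ be the family of transversal sets, so that $|\mathcal S|\ge\max\{4,(k/(2m))^m\}$. Set

$$\theta=\sqrt{b_m/2}\,\min\big\{T^{-1/3},\sqrt{|\mathcal S|/T}\big\},\qquad\varepsilon=4^{-m}\theta.$$

We use $m+2^{2m-1}\le n$ states, of two kinds.

- There are $m$ *group states*, each with probability $(1-\theta)/m$. In state $i$, adverts in group $i$ have $z_a=1/4$ and all others have $z_a=3/4$.
- The *sign states* share probability $\theta$ equally. They are the pairs $(\xi,\eta)\in\{\pm1\}^m\times\{\pm1\}^m$ with $\prod_i\eta_i=-1$. Under $\mu_0$ an advert in group $i$ has $z_a=\frac12+\frac14\xi_i$. Under $\mu_S$ the member of $S$ in group $i$ uses $\eta_i$ in place of $\xi_i$.

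All these populations, including $\mu_0$, are instances with the same context.

If a list takes $n_i$ slots from group $i$, the group states contribute $\frac{1-\theta}m(3/4)^m\sum_i3^{-n_i}$ to its no-click probability. For integers $j\ge0$,

$$3^{-j}\ge\tfrac19(5-2j)+\tfrac49\mathbb 1\{j=0\},$$

with equality at $j=1$. The contribution for any other list therefore exceeds that for a transversal by at least $g_m=\frac2{9m}(3/4)^m$.

Conditional on a sign state, expand $z^B$ as in Appendix A.1. Every monomial has nonnegative mean except $\prod_i\eta_i$, which occurs only for $B=S$ under $\mu_S$. Apart from that case, the conditional no-click probability is at least $2^{-|B|}$, with equality for prefixes of transversals. In the exceptional case it is $2^{-m}-4^{-m}$.

It follows that under $\mu_S$ every list other than $S$ has regret at least $\varepsilon$. Under $\mu_0$ transversals are optimal and every other list has regret at least $g_m$. Moreover $\Delta_S(A)=\varepsilon\mathbb 1\{A=S\}$ for transversals, and $\Delta_S(A)\le\theta$ always.

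Let $Z$ count the displayed lists which are not transversals. If $\mathbb E_0Z\ge T^{2/3}$, regret under $\mu_0$ is at least $g_mT^{2/3}$. Otherwise the sum in Lemma A.1 is at most $\theta^2T/|\mathcal S|+\theta^2T^{2/3}\le b_m$. The average regret under $\mu_S$ is then at least $\varepsilon T/2$. Either case gives the result. □

### A.5 The SORACLE Benchmark

In each $\mu_S$, multiply $z_a$ by $1-\tau$ for all $a\in S$. This multiplies $G(B)$ by $(1-\tau)^{|B\cap S|}$ for every set $B$.

Before this change, in the first construction all adverts tie at each greedy step except the last. In the second, adverts from unused groups are strictly preferred, and they tie except at the last step. For small $\tau>0$ the greedy algorithm therefore selects $S$ in both. Under $\mu_0$ in the second construction it selects a transversal, which is optimal.

For a fixed policy and horizon, expected reward is continuous in the weights. Letting $\tau\to0$ transfers both regret bounds to SORACLE.

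## B Proof of Proposition 5.1

We use the following form of the volumetric spanner lemma. The exchange argument is that of Bhaskara et al. (2023).

**Lemma B.1.** *Let $X$ be a finite nonempty set of vectors whose span has dimension at most $d$, where $d\ge1$. There are $x_1,\dots,x_{2d}\in X$ such that every $x\in X$ equals $\sum_ic_ix_i$ for some $c$ with $\|c\|_2\le1$.*

*Proof.* Identify the span with $\mathbb R^{d'}$, the case $d'=0$ being trivial. Choose the $x_i$, with repetition allowed, to maximise the determinant of $\Sigma=\sum_ix_ix_i^\top$. Fix $x\in X$ and put $\tau=x^\top\Sigma^{-1}x$, $\tau_i=x_i^\top\Sigma^{-1}x_i$ and $c_i=x_i^\top\Sigma^{-1}x$. Then $x=\sum_ic_ix_i$, $\sum_ic_i^2=\tau$ and $\sum_i\tau_i=d'$.

Replacing $x_i$ by $x$ multiplies the determinant by $(1-\tau_i)(1+\tau)+c_i^2$, which must be at most one. Summing over $i$ gives $\tau\le d'/(2d-d'+1)\le1$. □

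Put $M=N+1$, $L=\lceil m/r\rceil$ and $D=\mu-\bar\mu$. Norms, distances and projections are in $L^2(\bar\mu)$. Every polynomial and list constructed below depends on $\bar\mu$ but not on $\mu$.

### B.1 Anchors and Pair Tests

For $0\le j\le r$ and $j\le a\le k$, let $\mathcal F(a,j)$ consist of the monomials $z^B$ where $B$ is a $j$-subset of $\{1,\dots,a\}$. From it choose $\min\{M,\dim\operatorname{span}\mathcal F(a,j)\}$ members with the largest Gram determinant, and call them the *anchors* $\mathcal B(a,j)$.

For $f\in\mathcal F(a,j)$, let $P_{a,j}f$ be the linear combination of anchors which is the orthogonal projection of $f$ on their span. We regard it as a polynomial on $[0,1]^k$. Note that $P_{a,0}1=1$.

For $1\le j\le r$ define the *pool*

$$\mathcal P_j=\bigcup_{a=j}^k\Big(\mathcal B(a,j)\cup\{z_ab:\ b\in\mathcal B(a-1,j-1)\}\Big).$$

It contains at most $2kM$ monomials, each a product of $j$ distinct variables. A *pair test* is a product of two members, possibly equal, of one pool. It corresponds to an $r$-list of length $2j\le m$ in which no advert occurs more than twice. There are at most $2mk^2M^2$ pair tests. Let $\delta$ be the maximum of $|D(f)|$ over pair tests $f$.

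**Lemma B.2.** *For $f\in\mathcal F(a,j)$, the coefficients of $P_{a,j}f$ have absolute value at most one, and $\|f-P_{a,j}f\|\le M\sqrt\delta$.*

*Proof.* We may assume $j\ge1$. For an anchor $b$, let $c_b$ be its coefficient and $W_b$ the span of the other anchors. Replacing $b$ by $f$ cannot increase the Gram determinant, so

$$c_b^2\operatorname{dist}(b,W_b)^2+\|f-P_{a,j}f\|^2=\operatorname{dist}(f,W_b)^2\le\operatorname{dist}(b,W_b)^2.\tag{5}$$

Hence $|c_b|\le1$. If there are fewer than $M$ anchors, they span $\mathcal F(a,j)$ and the residual has norm zero.

Otherwise the anchors are linearly dependent on the support of $\mu$, which has at most $M-1$ points. Choose a combination $h$ which vanishes there, scaled so that its coefficients lie in $[-1,1]$ and some anchor $b$ has coefficient one. Then

$$\operatorname{dist}(b,W_b)^2\le\bar\mu(h^2)=-D(h^2)\le M^2\delta.$$

Now apply (5) to this $b$. □

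### B.2 Pointwise Control of a Block

Let $f=z_{a_1}\cdots z_{a_j}$ with $a_1<\dots<a_j$ and $0\le j\le r$. Write $Pf=P_{k,j}f$ and set $a_{j+1}=k+1$. Define

$$p_l=P_{a_{l+1}-1,\,l}(z_{a_1}\cdots z_{a_l}),\qquad g_l=z_{a_{l+1}}\cdots z_{a_j}\qquad(0\le l\le j),$$

and let $\rho_l=z_{a_l}p_{l-1}-p_l$ for $1\le l\le j$. Since $p_0=1$ and $p_j=Pf$, telescoping gives the polynomial identity

$$f-Pf=\sum_{l=1}^jg_l\rho_l.\tag{6}$$

By Lemma B.2, $\rho_l$ is a combination of members of $\mathcal P_l$ whose coefficients have absolute sum at most $2M$. The same lemma and $|z_{a_l}|\le1$ give $\|\rho_l\|\le2M\sqrt\delta$. Expanding the square into pair tests gives $|D(\rho_l^2)|\le4M^2\delta$. Therefore

$$(\mu+\bar\mu)(\rho_l^2)\le12M^2\delta.$$

Let $\mathcal R$ be the finite set of all polynomials $\rho_l$ obtained from all such $f$, and let $\omega(z)=\max_{\rho\in\mathcal R}|\rho(z)|$. As a space of polynomials, the span of $\mathcal R$ has dimension at most $2rkM\le mkM$. By Lemma B.1 and the Cauchy–Schwarz inequality, $\omega^2$ is bounded pointwise by the sum of the squares of $2mkM$ members of $\mathcal R$. Hence

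$$(\mu+\bar\mu)(\omega^2)\le24mkM^3\delta.\tag{7}$$

By (6), everywhere on $[0,1]^k$,

$$|f-Pf|\le j\omega.\tag{8}$$

Define $\tilde e(f)=\sum_l(Pg_l)\rho_l$. Applying (8) to each $g_l$ in (6) gives the second order bound

$$|f-Pf-\tilde e(f)|\le j^2\omega^2.\tag{9}$$

### B.3 Approximating an $m$-set

Fix block sizes $h_1,\dots,h_L\in\{1,\dots,r\}$ with sum $m$. Split each $m$-set $A$ into consecutive blocks of these sizes, so that $z^A=f_1\cdots f_L$. Define

$$\Psi_A=\prod_{i=1}^LPf_i+\sum_{i=1}^L\tilde e(f_i)\prod_{i'\ne i}Pf_{i'}.$$

We first bound the dimension of the span of these polynomials. For each degree $j$, the polynomials $Pf$ lie in the span of the at most $M$ anchors $\mathcal B(k,j)$. The first product therefore lies in a fixed space of dimension at most $M^L$.

On expanding $\tilde e$, the rest consists of $m$ terms indexed by $(i,l)$. Each is a product of $L$ projections of fixed degrees and one member of the span of $\mathcal P_l$. It lies in a space of dimension at most $2kM^{L+1}$ which does not depend on $A$. All the $\Psi_A$ thus lie in a space of dimension at most

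$$d=3mkM^{L+1}.$$

Next let $\Omega=\{z:m\omega(z)\le1\}$. We claim that everywhere on $[0,1]^k$,

$$|z^A-\mathbb 1_\Omega\Psi_A|\le7m^2\omega^2.\tag{10}$$

Outside $\Omega$ this holds because $0\le z^A\le1<m^2\omega^2$.

On $\Omega$, put $e_i=f_i-Pf_i$ and expand $z^A=\prod_i(Pf_i+e_i)$. By (8), $|e_i|\le h_i\omega$ and $|Pf_i|\le1+h_i\omega$. The terms with two or more factors $e_i$ have total absolute value at most

$$\sum_{i<i'}h_ih_{i'}\omega^2\prod_{s=1}^L(1+2h_s\omega)\le\tfrac12\exp(2)\,m^2\omega^2.$$

By (9), replacing $e_i$ by $\tilde e(f_i)$ in the terms with exactly one such factor costs at most

$$\sum_ih_i^2\omega^2\prod_{s=1}^L(1+h_s\omega)\le\exp(1)\,m^2\omega^2.$$

Adding the two bounds proves (10).

Define the linear functional $\ell(\Psi)=D(\mathbb 1_\Omega\Psi)$. By (7) and (10), every $m$-set $A$ satisfies

$$|D(z^A)-\ell(\Psi_A)|\le\zeta,\qquad\text{where }\zeta=168m^3kM^3\delta.\tag{11}$$

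### B.4 The Distribution $\nu$

Apply Lemma B.1 to the polynomials $\Psi_A$. It gives $m$-sets $A^{(1)},\dots,A^{(2d)}$ such that each $\Psi_A$ equals $\sum_ic_i\Psi_{A^{(i)}}$ with $\|c\|_2\le1$. Using (11) for $A$ and for every $A^{(i)}$,

$$|D(z^A)|\le\Big(\sum_{i=1}^{2d}D\big(z^{A^{(i)}}\big)^2\Big)^{1/2}+(1+\sqrt{2d})\,\zeta.\tag{12}$$

Let $\nu$ choose a uniform pair test with probability $1/2$, and otherwise choose $A^{(i)}$ for a uniform index $i$. Write $\Lambda=\mathbb E_{B\sim\nu}D(z^B)^2$. The sum in (12) is at most $4d\Lambda$, and $\delta^2\le4mk^2M^2\Lambda$. Hence

$$D(z^A)^2\le8d\Lambda+16d\zeta^2\le Cm^8k^5M^{L+9}\Lambda.\qquad\square$$

## C Proof of Theorem 5.2

For $y\in\{0,1\}$ the function $p\mapsto\exp\{-(p-y)^2/2\}$ is concave on $[0,1]$. The prediction $G_{\bar\mu_t}(B_t)$ is the $\pi$-average of the predictions of the grid models. By Jensen's inequality, the normalising constant in each update is therefore at most $\exp\{-(G_{\bar\mu_t}(B_t)-Y_t)^2/2\}$. The final $\pi(v)$ is at most one, so for every $v\in\mathcal V$,

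$$\sum_{\text{tests }t}\Big[(G_{\bar\mu_t}(B_t)-Y_t)^2-(G_{\mu_{v,\mathbf q_t}}(B_t)-Y_t)^2\Big]\le2\log|\mathcal V|.\tag{13}$$

This is the usual exponential weights argument (Cesa-Bianchi & Lugosi 2006).

Take $v$ within $1/(mT)$ of $w$ in every entry. Its no-click probabilities are then within $1/T$ of the truth. Given the past, $\mathbf q_t$ and $B_t$, the variable $Y_t$ has mean $G_t(B_t)$. Put

$$\Lambda_t=\mathbb E_{B\sim\nu_t}\big(G_t(B)-G_{\bar\mu_t}(B)\big)^2.$$

The decision to test is independent of the past and of $\mathbf q_t$. Taking expectations in (13) therefore gives

$$\gamma\,\mathbb E\sum_{t=1}^T\Lambda_t\le H,\qquad\text{where }H=2kn\log(mT+1)+1.$$

By (2) and the choice of $\hat A_t$, we have $G_t(\hat A_t)-\min_AG_t(A)\le2\sqrt{\Gamma\Lambda_t}$. The Cauchy–Schwarz inequality now gives

$$\mathbb E\sum_{t=1}^T\Big[G_t(\hat A_t)-\min_AG_t(A)\Big]\le2\sqrt{\Gamma HT/\gamma}.\tag{14}$$

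With $\gamma=1$ and a constant context, dividing by $T$ shows that $\mathrm{Sim}_r(T)\le2\sqrt{\Gamma H/T}$.

For regret, each test costs at most one, which adds $\gamma T$ to (14). Choose $\gamma=\min\{1,(\Gamma H/T)^{1/3}\}$, and use the trivial bound $T$ when $\gamma=1$. Then

$$\mathrm{Reg}_r(T)\le3(\Gamma H)^{1/3}T^{2/3}.$$

For $r\ge1$, Proposition 5.1 gives $\Gamma\le Cm^8k^5(n+1)^{m/r+10}$, which yields (3). Since also $\Gamma\le k^m$, for every $r\ge0$ we have $\Gamma H\le C_mk^6n^{11}\kappa^m\log(2T)$. The other two bounds follow. □
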